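# Survival of Nash equilibrium in distributionally robust chance-constrained games: topological criteria and undecidability for teams

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite game with random payoffs and moment-based uncertainty sets is known to have a distributionally robust chance-constrained Nash equilibrium. We study local existence: when does a solution of the nominal game persist under every small uncertainty set? For isolated quasi-strict equilibria we give a complete answer. If each player has his own uncertainty set, such an equilibrium survives if and only if its index is nonzero. In a team, where the players share payoffs, uncertainty set and confidence level, it survives if and only if an associated subset of a sphere is not contractible. We then show that local existence is algorithmically undecidable for teams with polytopic uncertainty. With three players, no algorithm decides whether a given isolated equilibrium survives. With two players and nominal payoffs in $\{0,2,3\}$, no algorithm decides whether every uncertainty set of a fixed size admits an equilibrium with nominal payoff in a fixed interval. The same questions are decidable when the mean and covariance are known exactly.

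**Keywords** Distributionally robust chance-constrained games · Nash equilibrium · Index · h-cobordism · Undecidability

## 1 Introduction

Nash [19] proved that every finite strategic game has an equilibrium in mixed strategies. When payoffs are random, a player may care about the level he reaches with a prescribed probability, and this leads to chance-constrained games. Singh, Jouini and Lisser [24] studied the case where the distribution is only known to lie in an uncertainty set. They proved that an equilibrium exists for three types of sets: known mean and covariance, mean and covariance in polytopes, and known mean with an upper bound on the covariance. Related existence theorems hold for robust games [1] and for other distributionally robust games [8].

These theorems do not say where the equilibrium lies. Someone who has solved the nominal game wants to know whether the solution remains approximately correct under every small uncertainty set. Crespi, Radi and Rocca [4] study the relation between robust equilibria and their nominal counterparts. For deterministic payoff perturbations, the question goes back to Wu and Jiang [29] and Kohlberg and Mertens [15]. A nonzero index is sufficient for persistence [22], but not necessary [12]. It becomes necessary if persistence is required uniformly over all games obtained by adding duplicate strategies [9, 10]. Pahl and Pimienta [21] remove the uniformity for generic two-player extensive-form games. Without duplicates, Pahl [20] proves necessity for isolated totally mixed equilibria whose Jacobian has corank at most one.

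In this paper the action sets stay fixed and the perturbations are the uncertainty sets of [24]. We obtain three kinds of results.

1. With individual uncertainty sets, an isolated quasi-strict equilibrium survives exactly when its index is nonzero, whatever the corank (Theorem 1).
2. In a team with a common uncertainty set, such an equilibrium survives exactly when its *lower link*, defined in Section 3.2, is not contractible (Theorem 2). The index records only the Euler characteristic of this set.
3. For teams, local existence is undecidable. This holds for the survival of an isolated equilibrium with three players (Theorem 3). It also holds for the existence of an equilibrium in a payoff interval, with two players and a fixed bound on the size of the uncertainty (Theorem 4).

The three types of sets in [24] therefore behave alike for global existence and very differently for local existence. The first and third give decidable problems. For the polytopic type, the number of vertices needed to remove the equilibria in a payoff interval has no computable bound (Corollary 1).

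Several ideas are borrowed. Removing a zero of index zero by a $C^1$-small perturbation is the subject of Simon and Titus [23]. For the removal of critical points, see Takens [26] and Dancer [5]. Nabutovsky [18] derived non-computable bounds in geometry from the theorem of Novikov that we use. Letting one player copy another's strategy comes from [9, 10], and encoding polynomials in three-player games from Datta [6]. The difficulty specific to our setting is that an uncertainty set can only add a *concave* function of the distribution of play. This restriction is what makes the lower link the correct invariant.

Section 2 describes the model. Section 3 proves the two criteria and the undecidability results, and Section 4 concludes.

## 2 The model

Player $i\in I=\{1,\dots,n\}$ has a finite action set $A_i$ and a set $X_i$ of mixed strategies. Put $A=\prod_i A_i$ and $X=\prod_i X_i$. For $\tau\in X$, define $\eta^\tau\in\mathbb R^A$ by $\eta^\tau(a)=\prod_i\tau_i(a_i)$. A function on $X$ is *multi-affine* if it is affine in each $\tau_i$. These are exactly the functions $m^T\eta^\tau$ with $m\in\mathbb R^A$.

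Player $i$ has a random payoff vector $r_i$, a set $\mathcal D_i$ of possible distributions, and a confidence level $\alpha_i\in(0,1)$. The levels are arbitrary but fixed throughout. His payoff is
$$u_i(\tau)=\sup\Big\{v \;\Big|\; \inf_{\mathbb P\in\mathcal D_i}\mathbb P(r_i^T\eta^\tau\ge v)\ge\alpha_i\Big\}.$$

An *uncertainty set with $l$ vertices* consists of all distributions with mean in $\mathrm{Co}\{\mu_i^1,\dots,\mu_i^l\}$ and covariance in $\mathrm{Co}\{\Sigma_i^1,\dots,\Sigma_i^l\}$, where $\Sigma_i^k\succ0$. With $\kappa_i=\sqrt{\alpha_i/(1-\alpha_i)}$, it is shown in [7, 24] that
$$u_i(\tau)=\min_k\,(\mu_i^k)^T\eta^\tau-\kappa_i\max_k\big\|(\Sigma_i^k)^{1/2}\eta^\tau\big\|_2. \tag{1}$$
The case $l=1$ is that of known moments, and an upper bound on the covariance gives the same payoff [24]. So (1) covers all three types.

Fix *nominal payoff vectors* $\mu_i$, and let $P_i(\tau)=\mu_i^T\eta^\tau$. The *size* of an uncertainty set is
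$$\max_k\|\mu_i^k-\mu_i\|_\infty+\kappa_i\max_{k,a}\sqrt{\Sigma_i^k(a,a)}.$$
The set has *exact means* if $\mu_i^k=\mu_i$ for all $k$. The game is a *team* if $\mu_i$ and $\alpha_i$ do not depend on $i$. We then write $P$ for $P_i$.

**Definition 1** A Nash equilibrium $\tau^*$ of the nominal game *survives individual uncertainty* if, for every neighbourhood $U$ of $\tau^*$, there is $s>0$ such that every choice of uncertainty sets of size at most $s$ gives a game with a Nash equilibrium in $U$. In a team, $\tau^*$ *survives common uncertainty* if this holds for all choices with $\mathcal D_1=\dots=\mathcal D_n$.

Call $\phi:\mathbb R^A\to\mathbb R$ a *risk term of size $s$* if it is concave, is $s$-Lipschitz for the $\ell^1$ norm, and satisfies $|\phi|\le s$ on probability vectors. By (1), uncertainty sets of size at most $s$ give payoffs $u_i=P_i+\phi_i(\eta^\tau)$ with risk terms of size $s$. We use three elementary facts about payoffs of this form.

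- **(F1)** The payoff $u_i$ is concave in $\tau_i$. Moving mass $t$ between two actions changes the risk term by at most $2st$. Hence every action played in an equilibrium is within $2s$ of a nominal best response.
- **(F2)** If payoff functions converge uniformly, every limit of equilibria is an equilibrium of the limit game.
- **(F3)** By mollification, a risk term of size $s$ is a uniform limit, on probability vectors, of smooth risk terms of size $s$. So, to prove that an equilibrium exists in a given compact set, we may assume smoothness.

The next lemma turns suitable smooth perturbations into uncertainty sets.

**Lemma 1** *Let $V\subseteq X$ be compact and convex. Let $\psi_i=m_i+c_i$ on $V$, where $m_i$ is multi-affine with $|m_i|\le\varepsilon$ on $X$, and $c_i$ is smooth and concave with $|c_i|,|\nabla c_i|\le\varepsilon$ on $V$. Then $\psi_i(\tau)=\phi_i(\eta^\tau)$ on $V$ for a risk term $\phi_i$ of size $s=C\varepsilon$, where $C$ depends only on the action sets.*

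*If the game with payoffs $P_i+\phi_i(\eta^\tau)$ has no equilibrium in a compact set $Z$, the same holds for some uncertainty sets with exact means and size at most $4s$. In a team with equal $\psi_i$, these sets can be taken equal.*

*Proof* For $\sigma\in V$, write
$$m_i(\tau)+c_i(\sigma)+\nabla c_i(\sigma)^T(\tau-\sigma)=(m^\sigma)^T\eta^\tau.$$
Then $\|m^\sigma\|_\infty\le s$. The function $\phi_i(\eta)=\min_\sigma(m^\sigma)^T\eta$ is the required risk term.

Choose a finite $\delta$-net $m^1,\dots,m^l$ among the vectors $m^\sigma$, in the maximum norm. Put
$$v^k=2s\mathbf 1-m^k,\qquad \Sigma_i^k=\kappa_i^{-2}\big(v^k(v^k)^T+\delta^2\,\mathrm{Id}\big).$$
The entries of $v^k$ lie in $[s,3s]$. Hence $\kappa_i\|(\Sigma_i^k)^{1/2}\eta^\tau\|_2$ is within $\delta$ of $(v^k)^T\eta^\tau$. With exact means, the size is at most $3s+\delta$, and the payoff (1) is within $2\delta$ of $P_i+\phi_i(\eta^\tau)-2s$. By (F2), there is no equilibrium in $Z$ when $\delta$ is small. □

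## 3 Local existence of Nash equilibrium

An equilibrium $\tau^*$ is *quasi-strict* if every pure best response is played with positive probability. Near such an equilibrium, and for small sizes, any mass on an unused action can be profitably moved to a used one. The nearby equilibria are therefore those of the game restricted to the supports of $\tau^*$. Uncertainty sets restrict to that game. They also extend from it, by adding nominal means and a small diagonal covariance block. So in Sections 3.1 and 3.2 we pass to the restricted game and assume that $\tau^*$ is totally mixed.

Use coordinates $x=\tau-\tau^*$ in $E=\bigoplus_iE_i$, where $E_i$ is the space of vectors in $\mathbb R^{A_i}$ with sum zero. Let $\nabla_i$ be the gradient along $E_i$, and put $F=(\nabla_iP_i)_{i\in I}$. The totally mixed nominal equilibria are the zeros of $F$. If $\tau^*$ is isolated, its *index* is the local degree of $-F$ at $0$. Put $E^0=\ker DF(0)$ and $d=\dim E^0$.

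**Lemma 2** *If $\tau^*$ is isolated, then $E^0\cap E_i=\{0\}$ for every $i$. Moreover, some multi-affine quadratic form $m$ equals $|x|^2$ on $E^0$.*

*Proof* The map $F$ is affine in $x_i$. If $e\in E^0\cap E_i$, then $F(te)=tDF(0)e=0$ for all $t$, so $e=0$. Hence there are linear maps $T_i$ with $x_i=T_ix_{-i}$ on $E^0$. Take $m(x)=\sum_i\langle x_i,T_ix_{-i}\rangle$. □

For two players, $E^0$ is the sum of its intersections with $E_1$ and $E_2$, so $d=0$. The degenerate cases of Theorems 1 and 2 thus concern three or more players.

Fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\rho>0$ and $\lambda\in(0,1)$, put
$$\chi(y)=\lambda+(1-\lambda)\chi_0(|y|/\rho). \tag{2}$$
We always choose $\rho$ small first, and then $\lambda$ small depending on $\rho$. Constants $C,C'$ and implied constants do not depend on $\rho$ or $\lambda$.

### 3.1 Individual uncertainty sets

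**Theorem 1** *An isolated quasi-strict equilibrium survives individual uncertainty if and only if its index is nonzero. If the index is zero, survival fails already for uncertainty sets with exact means.*

*Proof* Suppose the index is nonzero. Take a small closed ball on which $0$ is the only zero of $F$. Smooth risk terms of size $s$ change the field of own gradients by $O(s)$. For small $s$, the new field has nonzero degree on the ball and hence a zero there. This zero is an equilibrium by concavity. Survival follows from (F3).

Suppose the index is zero, so that $d\ge1$. Let $\Pi$ be the orthogonal projection onto the range of $DF(0)$. Let $y$ be the orthogonal projection of $x$ onto $E^0$, and let $v=\Pi F(x)$. Then $(y,v)$ are local coordinates. Parametrize the manifold $M=\{v=0\}$ by $x(y)$. Its tangent space at $0$ is $E^0$.

The map $G(y)=F(x(y))$ takes values in the $d$-dimensional space $\ker\Pi$. It has an isolated zero at $0$, and $DG(0)=0$. The homotopy $v+(\mathrm{Id}-\Pi)F(y,tv)$, $0\le t\le1$, shows that $G$ has local degree zero. By Hopf's extension theorem [14], for each small $\rho$ there is a smooth nowhere vanishing map $\widetilde G$ into $\ker\Pi$ that equals $G$ for $|y|\ge\rho$. Put
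$$g=\chi\widetilde G-G=(\chi-1)G+\lambda(\widetilde G-G).$$
This map vanishes for $|y|\ge2\rho$. Since $G$ vanishes to second order, small $\lambda$ gives
$$|D^jg|\le C\rho^{2-j},\qquad j=0,1,2. \tag{3}$$

By Lemma 2, the map $y\mapsto x(y)_{-i}$ is an immersion at $0$. Let $U_i$ be a smooth local left inverse, and set
$$\xi_i(x)=x_i-x\big(U_i(x_{-i})\big)_i.$$
Then $\xi_i=0$ on $M$, and its derivative in $x_i$ is the identity. With $g_i$ the $E_i$-component of $g$, define
$$\psi_i=\big(1-\chi_0(|v|/\rho)\big)\langle g_i(y),\xi_i\rangle-\delta\big(|\xi_i|^2+|x_{-i}|^2\big).$$
The first term is supported where $|x|\le C\rho$, and by (3) its $C^2$ norm is $O(\rho)$. The function $|\xi_i|^2+|x_{-i}|^2$ has positive definite Hessian on a fixed closed ball $V$ around $0$. So for $\delta=C'\rho$ with $C'$ large, $\psi_i$ is concave on $V$ and has $C^2$ norm $O(\rho)$.

Let $\widehat F=F+(\nabla_i\psi_i)_i$. On $M$ we have $\widehat F=G+g=\chi\widetilde G$, which is nonzero and lies in $\ker\Pi$. Thus $\Pi\widehat F-v$ vanishes at $v=0$, and its derivative is $O(\rho)$. It follows that $|\Pi\widehat F|\ge|v|/2$ on a fixed compact coordinate box $Z$ around $0$ in the interior of $V$. Hence $\widehat F$ has no zero in $Z$. Lemma 1 gives uncertainty sets with exact means and size $O(\rho)$ that have no equilibrium in $Z$. □

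### 3.2 A common uncertainty set

Now let the game be a team, so that $F=\nabla P$, and let $\tau^*$ be isolated. By the splitting lemma [11], in its analytic form, there are local coordinates $(y,z,w)\in\mathbb R^d\times\mathbb R^{d_+}\times\mathbb R^{d_-}$ centred at $\tau^*$ in which
$$P=P(\tau^*)+f(y)+|z|^2-|w|^2. \tag{4}$$
Here $f$ is analytic, $f(y)=O(|y|^3)$, and $0$ is an isolated critical point of $f$. We fix any such coordinates. The following lemma is standard; compare [17].

**Lemma 3** *Let $h$ be real analytic, with $h(0)=0$ and an isolated critical point at $0$. On some punctured ball around $0$ the following hold.*

*(a) If $\nabla h(v)=\beta v$, then $\beta h(v)>0$.*

*(b) There is a smooth vector field $Y$ with $\langle Y,\nabla h\rangle<0$ and $\langle Y,v\rangle=-h(v)$.*

*Proof* If (a) fails arbitrarily near $0$, the curve selection lemma gives an analytic curve $v(t)$, with $v(0)=0$, along which it fails for $t>0$. For small $t>0$, the multiplier $\beta(t)$ is nonzero and of constant sign, and $|v(t)|$ increases. Since $\frac{d}{dt}h(v(t))=\frac{\beta(t)}2\frac d{dt}|v(t)|^2$, the value $h(v(t))$ has the sign of $\beta(t)$. This is a contradiction.

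The conditions in (b) can be met locally wherever $\nabla h(v)$ and $v$ are independent. Near any other point, $Y=-h(v)v/|v|^2$ meets them by (a). The conditions are convex in $Y$, so a partition of unity finishes the proof. □

The *lower link* of $\tau^*$ is
$$L=\{y\in\mathbb R^d:\ |y|=\rho,\ f(y)\le0\}$$
for small $\rho>0$. By Lemma 3(a), zero is a regular value of $f$ on every small sphere, so the diffeomorphism type of $L$ does not depend on $\rho$. The empty set counts as non-contractible.

We use the h-cobordism theorem in two forms [16, 25]. Let $W$ be a compact smooth cobordism of dimension at least six between $W^-$ and $W^+$. Suppose all three are simply connected and $H_*(W,W^-)=0$. If $W^\pm$ have no boundary, then $W$ is a product. If they have boundary and the side of $W$ is given as a product, that product structure extends to $W$.

**Lemma 4** *Suppose that $L$ is contractible and $d_+\ge1$, and let $h(y,z)=f(y)+|z|^2$. For every small $\rho$, there is a smooth function $g$ on a fixed ball around $0$ that has no critical point and equals $h$ outside a compact subset of $\{|(y,z)|<\rho\}$.*

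*Proof* *Case $d\ge5$.* Let $S$ be the sphere of radius $\rho$ in $\mathbb R^{d+d_+}$. It is swept out by the arcs
$$t\mapsto\big(\sqrt{\rho^2-t}\,\theta,\sqrt t\,\vartheta\big),\qquad 0\le t\le\rho^2,\quad |\theta|=|\vartheta|=1.$$
Along each arc, $dh/dt=1+O(\rho)>0$. Sliding along the arcs shows that $S\cap\{h\le0\}$ is homotopy equivalent to $L$. It also shows that $S\cap\{h>0\}$ is homotopy equivalent to the join of $S^{d-1}\setminus L$ and $S^{d_+-1}$. By Alexander duality, $S^{d-1}\setminus L$ is acyclic. The join is its $d_+$-fold suspension, so it is acyclic and simply connected, hence contractible.

Choose $c>0$ such that $[-c,c]$ consists of regular values of $h|_S$. Let $B$ be the ball bounded by $S$, and put
$$W=B\cap\{|h|\le c\},\qquad W^\pm=B\cap\{h=\pm c\}.$$
The side $S\cap W$ is a product with $h$ as the interval coordinate.

Take the field $Y$ of Lemma 3 for $h$. On $B\cap\{h\le-c\}$, its flow decreases $h$ and increases the norm. So this set deformation retracts forwards onto $S\cap\{h\le-c\}$ and backwards onto $W^-$. The same argument with time reversed applies to $B\cap\{h\ge c\}$. Therefore $W^-$ and $W^+$ are contractible. So is $W$, which is a deformation retract of $B$.

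As $\dim W\ge6$, the h-cobordism theorem gives $W\cong W^-\times[-c,c]$. By uniqueness of collars, the projection to $[-c,c]$ can be taken to equal $h$ near $\partial W$. Let $g$ be this projection on $W$ and $h$ elsewhere.

*Case $d\le4$.* Either $L$ is one point of $S^0$, or it is a contractible smooth domain in $S^1$, $S^2$ or $S^3$. In the latter case its boundary is a sphere. By the Schoenflies theorem in these dimensions, $L$ is isotopic to a hemisphere.

Hence there is a smooth family of functions $k_t$ on the unit sphere, each with zero as a regular value, such that
$$k_t(\theta)=f(t\theta)\ \text{ for } t\ge\rho/8,\qquad k_t(\theta)=\ell(t\theta)\ \text{ for } 0<t\le\rho/16,$$
where $\ell$ is a nonzero linear form. To obtain it, follow the isotopy and then interpolate linearly between two functions with the same signs.

Put $\widetilde f(t\theta)=\omega(t)k_t(\theta)$. Here $\omega$ is smooth, positive, nondecreasing, constant near $0$, and equal to $1$ for $t\ge\rho/4$. At a critical point $\theta$ of $k_t$ we have $k_t(\theta)\ne0$ and
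$$\partial_t\log|\widetilde f|=\omega'/\omega+\partial_t\log|k_t|.$$
The last term is positive for $t\notin[\rho/16,\rho/8]$, by Lemma 3(a) or by linearity, and it is bounded on that interval. Taking $\omega'/\omega$ large on the interval leaves $\widetilde f$ without critical points. Taking $\omega(\rho/8)$ small also gives $|\widetilde f-f|\le C\rho^3$.

Finally, put
$$g=h+\big(1-\chi_0(4|z|/\rho)\big)(\widetilde f-f).$$
For $|z|\le\rho/4$ this equals $\widetilde f+|z|^2$. For $|z|\ge\rho/4$ its radial derivative in $z$ is $2|z|+O(\rho^2)>0$. So $g$ has no critical point. □

**Theorem 2** *An isolated quasi-strict equilibrium of a team survives common uncertainty if and only if its lower link is not contractible. If the lower link is contractible, survival fails already for uncertainty sets with exact means.*

*Proof* Write $h=f+|z|^2$.

*Suppose $L$ is not contractible.* Fix a small $\rho$, and let $D=\{|y|\le\rho,\ |z|\le\rho\}$. Let $\Psi(y,z,w)$ be $\phi(\eta^\tau)$ in the coordinates (4), where $\phi$ is a smooth risk term of size $s$. The chain rule and the concavity of $\phi$ give
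$$|\nabla\Psi|\le Cs,\qquad \nabla^2\Psi\preceq Cs\,\mathrm{Id}.$$
For small $s$, the function $\Psi-|w|^2$ is therefore strongly concave in $w$, and its maximum over $|w|\le\rho$ is attained in the interior. So
$$\widetilde h(y,z)=h(y,z)+\max_{|w|\le\rho}\big(\Psi(y,z,w)-|w|^2\big)$$
is smooth, and $|\nabla\widetilde h-\nabla h|\le Cs$. A critical point of $\widetilde h$ gives a critical point of $P+\Psi$, which is an equilibrium. By (F3), it suffices to show that $\widetilde h$ has a critical point in $D$.

Assume it has none. Take the field $Y$ of Lemma 3 for $f$, cut off to zero near $y=0$. The field $(Y,-z)$ strictly decreases $h$ on $\partial D$. For small $s$ it also strictly decreases $\widetilde h$ near $\partial D$. Glue it to $-\nabla\widetilde h$ in the interior. The resulting field strictly decreases $\widetilde h$ on $D$, so every trajectory leaves $D$.

On the boundary part $|z|=\rho$, the norm $|z|$ decreases. On the part $|y|=\rho$,
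$$\frac d{dt}|y|^2=-2f,\qquad \frac{d^2}{dt^2}|y|^2=-2\langle Y,\nabla f\rangle>0.$$
Thus the points that leave $D$ immediately form the closed set $L\times\{|z|\le\rho\}$, and all other boundary points enter the interior. The exit time is then continuous, by Ważewski's principle [3]. The exit map retracts the convex set $D$ onto $L\times\{|z|\le\rho\}$. So $L$ is nonempty and contractible, a contradiction.

*Suppose $L$ is contractible.* Then $d\ge1$. By Lemma 2, the Hessian of $P$ at $\tau^*$ is nonzero. It has zero diagonal blocks and hence zero trace, so $d_+\ge1$. Let $g$ be given by Lemma 4.

Choose a smooth convex function $k$ on $[0,\infty)$ with $k(t)=t^2$ for $t\le\rho$ and $0\le k'(t)\le\min(2t,3\rho)$. With $\chi$ as in (2), put
$$\Psi(y,z)=(\chi-1)f-(1-\lambda)k(|z|)+\lambda(g-h).$$
On the box $|y|,|z|\le\rho$ we have $h+\Psi=\lambda g$, which has no critical point. Outside this box,
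$$h+\Psi=\chi f+|z|^2-(1-\lambda)k(|z|).$$
Its radial derivative in $z$ is at least $2\lambda|z|$. A critical point $y\ne0$ of $\chi f$ would satisfy $\nabla f=\beta y$ with $\beta f\le0$, contrary to Lemma 3(a). So $h+\Psi$ has no critical point on a fixed neighbourhood of $0$.

The first term of $\Psi$ has $C^2$ norm $O(\rho)$, because $f$ vanishes to third order. So does the third, for small $\lambda$. The second is concave with gradient $O(\rho)$. Hence
$$|\Psi|,\ |\nabla\Psi|\le C\rho,\qquad \nabla^2\Psi\preceq C\rho\,\mathrm{Id}. \tag{5}$$
Bounds of this form are preserved by a fixed smooth change of coordinates.

It remains to make the perturbation realizable. Let $q=|z|^2+|w|^2$, and define
$$\psi=\Psi\big(y,\sqrt{1-\delta}\,z\big)-\delta q.$$
Then
$$P+\psi=P(\tau^*)+(h+\Psi)\big(y,\sqrt{1-\delta}\,z\big)-(1+\delta)|w|^2$$
has no critical point on a fixed neighbourhood of $\tau^*$.

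In the coordinates $x$, the Hessian of $q$ at $0$ is positive semidefinite with kernel $E^0$. Let $m$ be the form in Lemma 2. For a small fixed $\gamma>0$, the function $q+\gamma m$ has positive definite Hessian on a fixed closed ball $V$. By (5), taking $\delta=C'\rho$ makes
$$\psi-\delta\gamma m=\Psi\big(y,\sqrt{1-\delta}\,z\big)-\delta(q+\gamma m)$$
concave on $V$. Since $m$ is multi-affine, Lemma 1 applies with $\varepsilon=O(\rho)$. It gives common uncertainty sets with exact means and size $O(\rho)$ that have no equilibrium in a fixed smaller ball. □

By the Poincaré–Hopf formula, the index is, up to sign, one minus the Euler characteristic of $L$. An equilibrium whose lower link is acyclic but not simply connected therefore survives common uncertainty and does not survive individual uncertainty. The construction below produces such equilibria.

### 3.3 Undecidability for three players

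By a theorem of Novikov, no algorithm decides whether a finite connected simplicial complex is contractible; see [28] and the appendix of [27]. We also use two facts from real algebraic geometry [2]. First-order statements over the reals are decidable, and compact semialgebraic sets can be triangulated effectively.

**Lemma 5** *From a finite connected simplicial complex $K$ one can compute the following polynomials with rational coefficients.*

*(a) A polynomial $p$ on $\mathbb R^d$, for some $d\ge6$, that tends to $-\infty$ at infinity, has $p(0)>0$, and has zero as a regular value. The set $N=\{p\ge0\}$ is homotopy equivalent to $K$, and $\partial N$ is simply connected if $K$ is.*

*(b) A homogeneous polynomial $f$ of degree at least three whose only critical point is $0$, such that $\{|y|=1,\ f(y)\le0\}$ is contractible if and only if $K$ is.*

*Proof* We first prove existence.

(a) Embed $K$ in a Euclidean space so that it contains the origin. Take a smooth regular neighbourhood [13], written as $\{\varphi\ge0\}$ with zero a regular value of $\varphi$. Approximate $\varphi$ in $C^1$ by a rational polynomial on a ball of large radius $2R$, and subtract a high even power of $|\xi|/R$. This gives a polynomial $p_0$ with all the stated properties except possibly those on $d$ and $\partial N$.

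Put $p(\xi,\zeta)=p_0(\xi)-|\zeta|^2$ with $\zeta\in\mathbb R^5$. Then $N$ deformation retracts onto $\{p_0\ge0\}$. Removing the codimension-five submanifold $\{\zeta=0\}$ from $\partial N$ leaves $\{p_0>0\}\times S^4$. So $\partial N$ is connected and has the same fundamental group as $K$.

(b) Realize $K$ as a subcomplex of codimension at least three in a triangulated sphere $S^{d-1}$. Let $T$ be a smooth regular neighbourhood, and let $T'$ be the closure of its complement. A finite complex $K'$ homotopy equivalent to $T'$ can be computed from the triangulation. It is simply connected by general position. If $K$ is contractible, $K'$ is acyclic by Alexander duality, hence contractible. Thus the wedge $K\vee K'$ is contractible exactly when $K$ is.

By enlarging a chart at a boundary point of $T$, we may assume after a diffeomorphism that $T$ agrees with $\{y_d\le0\}$ near the hemisphere $\{y_1\le0\}$. Write $T=\{\varphi_0\le0\}$, where zero is a regular value and $\varphi_0=y_d$ near that hemisphere. Let $\varphi$ be the odd function equal to $\varphi_0$ on $\{y_1\ge0\}$. It is smooth and has zero as a regular value. The set $\{\varphi\le0\}$ consists of $T\cap\{y_1\ge0\}$ and the antipodal image of $T'\cap\{y_1\ge0\}$, glued along a disc. It is therefore homotopy equivalent to $K\vee K'$.

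Approximate $\varphi$ in $C^1$ by an odd rational polynomial. Multiply its monomials by powers of $|y|^2$ to obtain a homogeneous $f$ of degree at least three. By Euler's identity, a nonzero critical point would lie on the zero set of $f$, which regularity excludes.

To compute $p_0$ and $f$, enumerate rational polynomials. Test the first-order conditions, and triangulate the relevant set for each polynomial that passes. Search in parallel for a homotopy equivalence with $K$, respectively $K\vee K'$. By simplicial approximation, a homotopy equivalence has a finite certificate. The existence statements guarantee that the searches stop. □

**Theorem 3** *No algorithm decides, given a three-player team with rational nominal payoffs in which the uniform profile is an isolated equilibrium, whether that equilibrium survives common uncertainty.*

*Proof* Given $K$, compute $f(y)$ as in Lemma 5(b). Evaluate $f$ in steps $t_j=p_j(y,t_1,\dots,t_{j-1})$, $1\le j\le J$, with output $t_J$. Assign $y$ to player 1, and each $t_j$ to player 1 or 2. After inserting copying steps, each $p_j$ is either linear or the product of one variable of player 1 and one of player 2. Give player 3 the variables $\beta_1,\dots,\beta_J$, and put
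$$P=t_J+\sum_j\beta_j(t_j-p_j).$$
This polynomial is affine in the variables of each player.

Replacing $t_j$ by $\nu_j=t_j-p_j$ is an invertible polynomial change of variables. After it, $t_J=f(y)+\sum_j\nu_jR_j(y,\nu)$ for some polynomials $R_j$. Put
$$z_j=\tfrac12(\beta_j+R_j+\nu_j),\qquad w_j=\tfrac12(\beta_j+R_j-\nu_j).$$
Then $(y,z,w)$ are global coordinates, and $P=f(y)+|z|^2-|w|^2$. So $P$ has a unique critical point, and this point is rational.

Identify each player's variables with rational affine coordinates on a simplex, so that the critical point becomes the uniform profile. The values of $P$ at pure profiles define a team. By Theorem 2, its uniform equilibrium survives exactly when $K$ is not contractible. Novikov's theorem completes the proof. □

### 3.4 Undecidability for two players

We now construct a two-player game in which the players try to meet. The size of the uncertainty will be bounded by an absolute constant.

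Take $p$ and $N$ from Lemma 5(a). Choose a rational $c\in(0,p(0))$ such that $p$ has no critical value in $[-c,c]$. Put $N^-=\{p\ge c\}$ and $N^+=\{p\ge-c\}$. The sets $N^-\subset N\subset N^+$ are diffeomorphic, and the inclusions are homotopy equivalences.

Let $Q(\xi)=\xi+[-3,3]^d$. Let $B$ and $B'$ be the closed Euclidean balls around $0$ of radii $7d$ and $14d$. After replacing $p(\xi)$ by $p(\xi/R)$ for a large integer $R$, we have:

- **(P1)** $p>c$ on $B'$.
- **(P2)** If $Q(\xi)$ meets $\partial N$, then $|p|<c$ on $Q(\xi)$, and some partial derivative of $p$ has no zero on $Q(\xi)$.

Both hold for large $R$ by uniform continuity. They are first-order conditions, so $c$ and $R$ can be computed.

The team $\Gamma(K)$ is defined as follows.

- Player 1 chooses a *location* $a\in N\cap\mathbb Z^d$ and a *label* $a'$.
- Player 2 chooses a location $b\in N\cap(\mathbb Z+\frac12)^d$ and a label $b'$.
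- The labels are the vertices of a fixed cube containing $N$. They do not affect nominal payoffs.
- Locations are *adjacent* if $\|a-b\|_\infty=\frac12$. For adjacent locations the nominal payoff is $3$ if $b\in B$ and $2$ otherwise. For non-adjacent locations it is $0$.

Distances below are in the maximum norm. We use the following observation twice.

**(O)** A location with nominal payoff above $3/2$ against the opponent's mixed strategy is adjacent to the opponent's location with probability above $1/2$. Two such locations of one player therefore have a common neighbour, and are at distance at most $1$.

**Lemma 6** *If $K$ is not contractible, then for every common risk term of size $s<1/4$, the team $\Gamma(K)$ has an equilibrium with $|P-2|\le2s$.*

*Proof* We first define a continuous map $\iota:N^-\to\{P\ge2\}$. The players use fixed labels and choose the coordinates of their locations independently. Let $j$ be an integer.

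- As $\xi_k$ runs from $j$ to $j+\frac12$, player 1 takes $a_k=j$, while player 2 moves probability linearly from $b_k=j-\frac12$ to $b_k=j+\frac12$.
- As $\xi_k$ runs from $j+\frac12$ to $j+1$, player 2 takes $b_k=j+\frac12$, while player 1 moves probability linearly from $a_k=j$ to $a_k=j+1$.

The two locations are always adjacent and within distance $1$ of $\xi$. They are available because $Q(\xi)\subset N$ by (P2).

Next we define a continuous map $\pi:\{P>3/2\}\to N^+$. Let $F_a$ be the nominal payoff of location $a$ against $\tau_2$. Let $\pi(\tau)$ be the average of player 1's locations with weights proportional to $\max(F_a-3/2,0)$. By (O), this point is within distance $1$ of every location of positive weight. So it lies in $N^+$ by (P2).

The point $\pi\iota(\xi)$ lies in $Q(\xi)$. Hence $\pi\iota$ is homotopic to the inclusion $N^-\subset N^+$. If $P(\tau)>2$, then some $F_a$ exceeds $2$, so that $a$ is adjacent to a point of $B$. Hence $\pi$ maps $\{P>2\}$ into $B'$.

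By (F3), we may assume that the common payoff $u=P+\phi(\eta^\tau)$ is smooth. With $\Pi_X$ the Euclidean projection onto $X$, consider the flow
$$\dot\tau=\Pi_X\big(\tau+\nabla u(\tau)\big)-\tau.$$
It preserves $X$ and satisfies $\frac d{dt}u\ge|\dot\tau|^2$. Its rest points are the equilibria.

Suppose no equilibrium has $|P-2|\le2s$. Then the compact set $\{|u-2|\le s\}$ contains no rest point. In bounded time, the flow carries $\{P\ge2\}$ into $\{u>2+s\}\subset\{P>2\}$. Throughout, it stays in $\{u\ge2-s\}\subset\{P>3/2\}$.

Composing with $\iota$ and $\pi$, we deform the inclusion $N^-\subset N^+$ to a map into the ball $B'\subset N^+$. The inclusion is thus both null-homotopic and a homotopy equivalence. So $K$ is contractible, a contradiction. □

**Lemma 7** *If $K$ is contractible, there are common uncertainty sets with exact means and arbitrarily small size for which $\Gamma(K)$ has no equilibrium with $P\in[1.6,2.4]$.*

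*Proof* The manifold $N^-\setminus\operatorname{int}B'$ and both its boundary components are simply connected. Its homology relative to $\partial B'$ vanishes by excision. By the h-cobordism theorem, it is a product. Hence there is a smooth function $g$ on $\mathbb R^d$ such that:

- $g=p$ on $\{p\le c\}$;
- $g=\text{const}-|\xi|^2$ on $B'$;
- $0$ is the only critical point of $g$ in $N^+$.

Let $\bar a,\bar a',\bar b,\bar b'$ be the expected locations and labels under $\tau$. Put $\xi=(\bar a+\bar b)/2$ and
$$\psi(\tau)=g(\xi)-M|\bar a-\bar b'|^2-M|\bar b-\bar a'|^2.$$
This is the sum of the multi-affine function $2M(\langle\bar a,\bar b'\rangle+\langle\bar b,\bar a'\rangle)$ and the function
$$g(\xi)-M\big(|\bar a|^2+|\bar a'|^2+|\bar b|^2+|\bar b'|^2\big),$$
which is concave on $X$ for large $M$. Fix such an $M$. By Lemma 1, it suffices to show that $P+\varepsilon\psi$ has no equilibrium with $P\in[1.6,2.4]$ when $\varepsilon$ is small.

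Let $\tau$ be such an equilibrium. Each player can change his label freely, so $\bar a'=\bar b$ and $\bar b'=\bar a$. The two quadratic terms of $\psi$ therefore have zero derivative at $\tau$.

By (F1), every location played has nominal payoff above $3/2$. By (O), all locations played by either player are within distance $3/2$ of one another. So they lie in $Q=Q(\xi)$, and so do their translates by a unit coordinate vector.

Suppose $Q\subset B$. By (O), the locations played by player 2 are vertices of one unit cube. Its centre is a location of player 1 that earns $3$. By (F1), $P(\tau)\ge3-O(\varepsilon)$, a contradiction.

So $Q\not\subset B$. We claim that there is a signed coordinate vector $e$ with $\langle\nabla g(\xi),e\rangle>0$ such that a step by $e$ within $Q$ never leaves $N$ and never leaves $B$.

- If $Q$ meets $\partial N$, then $g=p$ on $Q$ and $Q$ misses $B$. By (P2), choose $e$ along which $p$ has positive derivative throughout $Q$.
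- If $Q$ meets $\partial B$, then $Q\subset B'\subset N$. Some coordinate has no zero on $Q$, because $7d/\sqrt d>6$. Let $e$ move that coordinate towards zero.
- Otherwise $Q\subset N\setminus B$. Since $\nabla g(\xi)\ne0$, a suitable $e$ exists.

Among all locations played by either player, take one, say $v$, that minimizes $\langle v,e\rangle$. The two lattices differ by a half-integer shift. So every location played by the opponent and adjacent to $v$ lies half a unit ahead of $v$ in direction $e$. It is therefore also adjacent to $v+e$.

By the choice of $e$, the location $v+e$ is available and has nominal payoff at least that of $v$. Moving probability from $v$ to $v+e$, with the label unchanged, increases $\psi$ at rate $\frac12\langle\nabla g(\xi),e\rangle>0$. This is a profitable deviation, a contradiction. □

**Theorem 4** *No algorithm decides the following question for two-player teams with nominal payoffs in $\{0,2,3\}$:*

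> *Does every common uncertainty set of size at most $1/10$ admit a Nash equilibrium with nominal payoff in $[1.7,2.3]$?*

*This remains true under the promise that, whenever the answer is no, there are counterexamples with exact means and arbitrarily small size.*

*Proof* The game $\Gamma(K)$ is computable from $K$. If $K$ is not contractible, the answer is yes by Lemma 6. If $K$ is contractible, the answer is no and the promise holds, by Lemma 7. Apply Novikov's theorem. □

Theorem 4 does not depend on ties among payoffs. Change the nominal vector $\mu$ of $\Gamma(K)$ to any $\mu'$ with $\|\mu'-\mu\|_\infty\le1/100$. If $K$ is not contractible, Lemma 6 with $s=0.11$ still gives the answer yes. If $K$ is contractible, add $\mu-\mu'$ to the vectors $m^\sigma$ in the proof of Lemma 1. Lemma 7 then gives a counterexample of size below $1/20$. So the answer is the same for all these games.

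**Corollary 1** *The questions of Theorems 3 and 4 are decidable when the number $l$ of vertices is bounded by a given integer. In particular, they are decidable for known moments and for covariance upper bounds.*

*However, for every computable function $b:\mathbb N\to\mathbb N$ there is a two-player team with nominal payoffs in $\{0,2,3\}$ that has both of the following properties.*

1. *Every common uncertainty set with size at most $1/10$ and at most $b(|A|)$ vertices admits an equilibrium with nominal payoff in $[1.7,2.3]$.*
2. *There are common uncertainty sets with exact means and arbitrarily small size that admit no such equilibrium.*

*Proof* Absorb $\kappa_i^2$ into the covariance matrices. For bounded $l$, both questions are then first-order statements over the reals, by (1). If the second assertion failed for some $b$, deciding the bounded question for $\Gamma(K)$ with $l=b(|A|)$ would decide whether $K$ is contractible. □

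## 4 Conclusions

We have determined which isolated quasi-strict equilibria of a finite game survive all small distributional uncertainty. The criterion is a nonzero index for individual uncertainty sets, and a non-contractible lower link for a team with a common set. For teams with polytopic uncertainty, an equilibrium always exists, but no algorithm decides whether one always exists in a prescribed payoff range, even with two players.

The undecidability results concern exact equilibria and a common uncertainty set. We leave open whether the corresponding fixed-size problem for individual uncertainty sets is decidable. We also leave open the characterization of survival for equilibria that are not isolated or not quasi-strict.

## References

1. Aghassi, M., Bertsimas, D.: Robust game theory. Math. Program. 107, 231–273 (2006)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
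3. Conley, C.: Isolated Invariant Sets and the Morse Index. American Mathematical Society (1978)
4. Crespi, G.P., Radi, D., Rocca, M.: Insights on the theory of robust games. arXiv:2002.00225
5. Dancer, E.N.: Degenerate critical points, homotopy indices and Morse inequalities. J. Reine Angew. Math. 350, 1–22 (1984)
6. Datta, R.S.: Universality of Nash equilibria. Math. Oper. Res. 28, 424–432 (2003)
7. El Ghaoui, L., Oks, M., Oustry, F.: Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. Oper. Res. 51, 543–556 (2003)
8. Gangwani, B., Sinha, A.: Data-driven games with coherent risk measures. arXiv:2605.19302
9. Govindan, S., Laraki, R., Pahl, L.: O'Neill's theorem for games. arXiv:2312.03392
10. Govindan, S., Wilson, R.: Essential equilibria. Proc. Natl. Acad. Sci. USA 102, 15706–15711 (2005)
11. Gromoll, D., Meyer, W.: On differentiable functions with isolated critical points. Topology 8, 361–369 (1969)
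12. Hauk, E., Hurkens, S.: On forward induction and evolutionary and strategic stability. J. Econ. Theory 106, 66–90 (2002)
13. Hirsch, M.W.: Smooth regular neighborhoods. Ann. Math. 76, 524–530 (1962)
14. Hirsch, M.W.: Differential Topology. Springer (1976)
15. Kohlberg, E., Mertens, J.-F.: On the strategic stability of equilibria. Econometrica 54, 1003–1037 (1986)
16. Milnor, J.: Lectures on the h-Cobordism Theorem. Princeton University Press (1965)
17. Milnor, J.: Singular Points of Complex Hypersurfaces. Princeton University Press (1968)
18. Nabutovsky, A.: Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. Commun. Pure Appl. Math. 48, 381–428 (1995)
19. Nash, J.F.: Equilibrium points in n-person games. Proc. Natl. Acad. Sci. USA 36, 48–49 (1950)
20. Pahl, L.: Index and robustness of mixed equilibria: an algebraic approach. arXiv:2603.04298
21. Pahl, L., Pimienta, C.: Robust equilibria in generic extensive form games. arXiv:2412.18449
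22. Ritzberger, K.: The theory of normal form games from the differentiable viewpoint. Int. J. Game Theory 23, 207–236 (1994)
23. Simon, C.P., Titus, C.J.: Removing index-zero singularities with $C^1$ perturbations. In: Dynamical Systems, Warwick 1974. Lecture Notes in Math. 468. Springer (1975)
24. Singh, V.V., Jouini, O., Lisser, A.: Existence of Nash equilibrium for distributionally robust chance-constrained games. Preprint
25. Smale, S.: On the structure of manifolds. Am. J. Math. 84, 387–399 (1962)
26. Takens, F.: The minimal number of critical points of a function on a compact manifold and the Lusternik–Schnirelman category. Invent. Math. 6, 197–244 (1968)
27. Tancer, M.: Recognition of collapsible complexes is NP-complete. Discrete Comput. Geom. 55, 21–38 (2016)
28. Volodin, I.A., Kuznetsov, V.E., Fomenko, A.T.: The problem of discriminating algorithmically the standard three-dimensional sphere. Russ. Math. Surv. 29(5), 71–172 (1974)
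29. Wu, W.-T., Jiang, J.-H.: Essential equilibrium points of n-person non-cooperative games. Sci. Sinica 11, 1307–1322 (1962)
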